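# Long-Range Order in Maximum Causal Entropy Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—A nearest-neighbor conditional random field on the square lattice with independent Gaussian evidence has no long-range order, however weak the evidence. We show that its maximum causal entropy counterpart, which sees the evidence for a site only when labeling it, does have long-range order. This holds for every scanning order and at every temperature below the Ising critical point, provided the evidence is weak enough. If evidence of strength $\varepsilon$ is revealed in $\ell\times\ell$ blocks, the low-temperature magnetization falls from nearly one to nearly zero at $\ell=\exp(\Theta(\varepsilon^{-4/3}))$, whatever the size of the lattice. The proofs rest on a sharp two-sided inequality for the causal partition function that does not depend on the horizon.**

***Index Terms*—Maximum causal entropy, conditional random fields, random field Ising model, Imry–Ma phenomenon, maximal correlation, phase transitions.**

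## I. Introduction

MAXIMIZING entropy in the presence of side information yields conditional random fields [21], a standard model for labeling images [20]. Ziebart, Bagnell, and Dey [30] extended this construction to side information that arrives over time. Their principle of maximum causal entropy replaces the partition function with a recursion that alternates sums and expectations. They compare this recursion with those obtained from other entropies [30, App. C]. Its effect on a large system has, to our knowledge, not been examined: *can the causal model and the conditional model, with the same features and weights, be in different phases?*

In this work, we show that they can, in the most familiar example. The planar nearest-neighbor conditional random field with independent evidence is the random field Ising model. As Imry and Ma predicted [19] and Aizenman and Wehr proved [3], arbitrarily weak Gaussian evidence destroys its long-range order. We prove that weak evidence revealed sequentially does not. We also determine how much foresight is needed to bring the Imry–Ma effect back.

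The usual tools do not apply directly. The causal model is generally not a Markov field on the lattice, and its partition function is not a sum over configurations. Our main tool is a substitute for additivity: the causal partition function is superadditive, while a fixed power of it is subadditive. That power is determined by a single time step. This goes beyond comparisons based on self-concordance [25], which are local in the reward, since it allows perturbations of any size over any horizon. The inequality holds for arbitrary rewards, though we apply it only to the lattice.

## II. The Sequential Labeling Task

Notation is collected in Appendix A, and all proofs are in Appendix B.

### A. Motivating Example

An agent labels each site $i$ of a square $\Lambda\subset\mathbb Z^2$ with $y_i\in\{-1,+1\}$. Sites outside $\Lambda$ have label $+1$. Agreement between neighbors earns the reward

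$$F(y)=\beta\sum_{ij}y_iy_j,\tag{1}$$

where $\beta>0$ and the sum is over lattice edges meeting $\Lambda$. Each site also carries evidence $X_i$ and contributes reward $X_iy_i$. By **Gaussian evidence of strength** $\varepsilon$ we mean $X_i=\beta\varepsilon\xi_i$, with independent standard normal $\xi_i$. The weights $\beta$ and $\beta\varepsilon$ are the Lagrange multipliers of two moment constraints, one on agreement between neighbors and one on agreement with $\xi$.

The evidence favors neither label on average. There is **long-range order** if the boundary keeps $\mathbb E[Y_i]$ bounded away from zero at the center of arbitrarily large squares.

### B. Conditioning on All of the Evidence

Maximizing conditional entropy gives

$$P(y\,|\,x)\propto e^{F(y)+x\cdot y}.\tag{2}$$

A region of diameter $n$ has total evidence of order $\beta\varepsilon n$, and reversing its labels costs order $\beta n$. Evidence therefore competes with agreement at every scale. To exploit it, however, the agent must know the evidence in a region before labeling the region.

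### C. Causal Conditioning

We describe the causal model in greater generality. At step $t=1,\dots,T$, the agent sees $X_t\in\mathbb R^{k_t}$ and selects $Y_t$ from a finite set $\mathcal Y_t\subset\mathbb R^{k_t}$. Each $X_t$ is integrable and independent of everything before it. The total reward is $F(y_{1:T})+\sum_t x_t\cdot y_t$, where $F$ is now arbitrary. For $v:\mathcal Y_t\to\mathbb R$, let

$$G_t(v)=\mathbb E\log\sum_{y\in\mathcal Y_t}e^{v(y)+X_t\cdot y}.$$

The recursion of [30, Thm. 3] becomes

$$V_T=F,\qquad V_{t-1}(y_{1:t-1})=G_t\big(V_t(y_{1:t-1},\cdot)\big),\tag{3}$$

and the maximum causal entropy distribution is

$$P(y_t\,|\,x_{1:t},y_{1:t-1})\propto e^{V_t(y_{1:t})+x_t\cdot y_t}.\tag{4}$$

*Definition 1:* The **causal partition function** of the weight $W=e^F$ is $Z[W]=e^{V_0}$. It extends by continuity to all $W\ge0$.

The function $Z$ is nondecreasing and homogeneous of degree one.

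In the labeling task, a **scan** is an ordered partition of $\Lambda$. At step $t$, the evidence on the $t$th part is revealed and that part is labeled. In a **sitewise scan**, the parts are single sites. In an **$\ell$-scan**, they are the blocks of a tiling by $\ell\times\ell$ squares. The order is fixed but arbitrary. The scan with only one part gives Equation 2.

## III. Inequalities for the Causal Partition Function

### A. The Exponent of a Known Process

*Definition 2:* The known process has **exponent** $p\in(0,1]$ if the following holds for every $t$ and all $v,f:\mathcal Y_t\to\mathbb R$. When $Y$ is drawn given $X_t$ with probability proportional to $e^{v(y)+X_t\cdot y}$,

$$\mathbb E\,\mathrm{Var}(f(Y)\,|\,X_t)\ge p\,\mathrm{Var}(f(Y)).$$

Equivalently, the squared maximal correlation between one observation and the action that follows it never exceeds $1-p$.

### B. A Substitute for Additivity

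For an ordinary partition function, $Z[W\varphi]/Z[W]$ is the mean of $\varphi$. For a causal one, the ratio lies between two power means.

*Theorem 1:* Suppose the known process has exponent $p$. Let $Y=Y_{1:T}$ follow Equation 4 for a weight $W>0$. Then for every $\varphi\ge0$,

$$\big(\mathbb E[\varphi(Y)^p]\big)^{1/p}\le\frac{Z[W\varphi]}{Z[W]}\le\mathbb E[\varphi(Y)].\tag{5}$$

For all weights $W_1,\dots,W_m\ge0$,

$$\sum_kZ[W_k]\le Z\Big[\sum_kW_k\Big]\le\Big(\sum_kZ[W_k]^p\Big)^{1/p}.\tag{6}$$

Conversely, if Equation 5 holds for all $W$ and $\varphi$, the process has exponent $p$.

The convexity behind this result plays a role similar to mixability in prediction with expert advice [28]. Taking $\varphi$ to be the indicator of an event $E$ gives

$$\frac{Z[W1_E]}{Z[W]}\le P(E)\le\left(\frac{Z[W1_E]}{Z[W]}\right)^{p}.\tag{7}$$

Thus an event that is costly to force is also exponentially unlikely.

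### C. Gaussian Evidence

*Theorem 2:* If each $X_t$ is $N(0,s^2I)$ and each action has Euclidean norm at most $R$, then the known process has exponent $1/(1+2sR)$.

For an $\ell$-scan with Gaussian evidence, we may therefore take

$$p=\frac1{1+2\beta\varepsilon\ell}.\tag{8}$$

The linear dependence on $sR$ is essential in Section V. Related one-step variance inequalities appear in entropic optimal transport [7], [8].

### D. An Exactly Solvable Case

*Theorem 3:* Let $0<p<1$ and $\mathcal Y_t=\{-1,+1\}$, and let each $X_t$ have density

$$\frac{\sin\pi p}{\pi(\cosh 2px+\cos\pi p)}.$$

Then for every $F$, the law of $Y$ is proportional to $e^{pF}$, and the left inequality of Equation 5 is an equality.

The one-step identity used here is the self-decomposability of the logistic law, familiar from nested logit models [6]. With this evidence, every sitewise scan produces exactly the zero-field Ising model at inverse temperature $p\beta$.

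## IV. Long-Range Order in the Plane

### A. Background

Under Equation 2 with Gaussian evidence, the expected central label tends to zero as $\Lambda$ grows, for all $\beta,\varepsilon>0$ [3]. The decay is exponential [2], [11]. In three or more dimensions, order survives weak evidence [5], [12], and it does so throughout the low-temperature phase [9].

These results, like work on correlation decay in random decision networks [15], concern evidence that is available all at once. Physicists have argued that driving a system through a random medium can alter the Imry–Ma conclusion [17], but those models involve no anticipation of future evidence.

We use three facts about models without evidence. Let $\beta_c=\frac12\log(1+\sqrt2)$.

- **(F1)** Every Gibbs measure of the planar zero-field Ising model is a mixture of the plus and minus states [1], [18]. For $\beta>\beta_c$, the plus state has magnetization $m^*(\beta)=(1-\sinh^{-4}2\beta)^{1/8}$ [29].
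- **(F2)** On a finite graph, the **loop law** with parameter $x\in(0,1)$ gives each even subgraph $\eta$ probability proportional to $x^{|\eta|}$. It is the law of a uniformly chosen even subgraph of a random-cluster configuration with $q=2$ and edge parameter $2x/(1+x)$ [16].
- **(F3)** If $x<\sqrt2-1$, this random-cluster model is subcritical on $\mathbb Z^2$ [4]. In a box of radius $n$ with wired boundary, the center is then connected to the boundary with probability at most $e^{-c_xn}$, for some $c_x>0$ [13].

### B. Order under Every Scan

Call the evidence **symmetric** if the law of each $X_t$ is unchanged by reversing any set of coordinates. In that case $G_t$, and hence $Z$, is invariant under label reversals:

$$Z[W(g\,\cdot)]=Z[W]\qquad\text{for every }g\in\{\pm1\}^\Lambda.\tag{9}$$

Together with Theorem 1, this restores the contour argument of Peierls [23].

*Theorem 4:* With Gaussian evidence and $1/\beta+2\varepsilon\le1$, every sitewise scan of every square satisfies $\mathbb E[Y_i]\ge0.95$ at every site.

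The conclusion extends up to the critical temperature.

*Theorem 5:* For every $\beta>\beta_c$ and $\delta>0$, there are $p_0<1$ and $r<\infty$ with the following property. For every square $\Lambda$, every scan, and all symmetric evidence with exponent $p_0$,

$$\big|\mathbb E[Y_i]-m^*(\beta)\big|\le\delta$$

at every site at distance at least $r$ from $\mathbb Z^2\setminus\Lambda$.

By Equation 8, this covers sitewise scans with sufficiently weak Gaussian evidence. Let $\Lambda$ grow and then let $\varepsilon$ decrease to zero. The central magnetization of the conditional model has limit $0$, while that of the causal model has limit $m^*(\beta)$.

## V. The Foresight Needed to Destroy Order

### A. Background

Ding and Wirth [10] identified $\exp(\varepsilon^{-4/3})$ as the scale of the lattice on which the conditional model loses its order; see also [12]. We use two of their results, the second of which is closely tied to the matching theorem of Leighton and Shor [22]. We also use Talagrand's comparison theorem.

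- **(F4)** For each $\delta>0$, there is $C_\delta$ such that the following holds for small $\varepsilon$ and all $\beta$. Under Equation 2 with Gaussian evidence, on a square of radius at least $\exp(C_\delta\varepsilon^{-4/3})$, the expected central label is at most $\delta$ [10].
- **(F5)** For an $\ell\times\ell$ block $B$,
$$\mathbb E\max_{\emptyset\ne A\subseteq B}\frac{|\sum_{i\in A}\xi_i|}{|\partial A|}\le C(\log2\ell)^{3/4}.$$
This is proved in [10] for connected $A$. The general case follows by splitting $A$ into components.
- **(F6)** Let $\mathcal T\subset\mathbb R^k$ be a finite subset of the unit ball containing $0$. Suppose $D_0=0$ and $\|D_a-D_b\|_{\psi_2}\le s|a-b|$ on $\mathcal T$. Then with probability at least $1-2e^{-u^2}$, $\max_a|D_a|\le Cs(\mathbb E\max_a a\cdot\xi+u)$ [26], [27, Sec. 8.6].

### B. The Threshold

Inserting Equation 8 into the proof of Theorem 4 gives order only for $\ell=O(1/\varepsilon)$. The true threshold is far larger.

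*Theorem 6:* For every $\delta>0$, there are $\theta_0,c,C>0$ with the following property. Let the evidence be Gaussian with $\varepsilon+1/\beta\le\theta_0$. For any $\ell$-scan of any square, the magnetization $M=|\Lambda|^{-1}\sum_i\mathbb E[Y_i]$ satisfies:

1. $M\ge1-\delta$ if $\ell\le\exp(c\,\varepsilon^{-4/3})$;
2. $|M|\le\delta$ if $\ell\ge\exp(C\varepsilon^{-4/3})$.

Part 2 follows quickly from (F4). Part 1 is the main assertion: the Ding–Wirth scale limits the size of the window and places no limit on the size of the lattice. Within a block, the proof reverses the signs of the evidence, following Ding and Zhuang [12], who built on [14]. Across blocks, it uses Theorem 1.

## VI. Conclusion

Causal conditioning can change the phase of a maximum entropy model. The reason is that the causal partition function is additive up to an exponent set by one time step, whereas for the conditional model that step is the entire lattice.

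Three questions remain. We have assumed that the known process does not react to the actions. We have located the critical point at fixed evidence strength only in the case of Theorem 3. Finally, Theorem 6 shows that large windows make the magnetization small, but does not show that a finite window makes it vanish.

## Appendix A: Notational Conventions

Lattice distances use the maximum norm. The set of lattice edges with exactly one end in $A$ is $\partial A$, and $|\partial A|\ge4|A|^{1/2}$. The product $gy$ is coordinatewise, and $x^A$ is $x$ with its signs reversed on $A$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Constants $C$ may change between lines.

The **interface** $\eta(y)$ is the set of dual edges separating unequal labels, and its connected components are **clusters**. The map $y\mapsto\eta(y)$ is a bijection onto the even subgraphs of the dual grid of $\Lambda$. It satisfies $\eta(gy)=\eta(g)\triangle\eta(y)$ and, for Equation 1,

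$$F(y)=F(+)-2\beta|\eta(y)|.$$

If $y_i=-1$, a simple cycle of $\eta(y)$ surrounds $i$.

We use two standard counts. At most $(k/2)3^{k-1}$ simple dual cycles of length $k$ surround a given site. For a fixed range of adjacency, at most $C^m$ connected $m$-element subsets of $\mathbb Z^2$ come within distance $4m$ of a given point.

## Appendix B: Proofs of the Theorems

*Proof of Theorem 1:* In the one-step model of Definition 2, the first and second derivatives of $G_t$ at $v$ in direction $f$ are $\mathbb E f(Y)$ and $\mathbb E\,\mathrm{Var}(f(Y)|X_t)$. For $r>0$, define

$$N_{t,r}(u)=\exp\big(rG_t(r^{-1}\log u)\big).$$

This function is nondecreasing and homogeneous of degree one. It extends continuously to $u\ge0$ because $X_t$ is integrable. Differentiating at $u=e^{rv}$ gives

$$\frac{d^2}{d\lambda^2}N_{t,r}\big(u(1+\lambda f)\big)\Big|_{\lambda=0}=N_{t,r}(u)\Big(\tfrac1r\,\mathbb E\,\mathrm{Var}(f(Y)|X_t)-\mathrm{Var}f(Y)\Big).$$

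So $N_{t,1}$ is concave, by the law of total variance. All the $N_{t,p}$ are convex exactly when the process has exponent $p$.

By Equation 3, $N_r(U)=Z[U^{1/r}]^r$ is a nested composition of the nondecreasing functions $N_{t,r}$. Hence $N_1$ is concave and $N_p$ is convex. Being homogeneous, they are superadditive and subadditive, respectively. This is Equation 6.

The chain rule gives $\partial V_0/\partial F(y)=\prod_tP(y_t|y_{1:t-1})=P(y)$. The tangent plane of $N_r$ at $W^r$ is therefore

$$U\mapsto Z[W]^r\,\mathbb E\big[U(Y)/W(Y)^r\big].$$

It lies above $N_1$ when $r=1$ and below $N_p$ when $r=p$. Evaluating it at $U=(W\varphi)^r$ proves Equation 5.

For the converse, let $W$ and $\varphi$ depend on $y_t$ alone. Equation 5 then says that $N_{t,p}$ lies above all its tangent planes, so it is convex. ∎

*Proof of Theorem 2:* Write $X_t=sz$, and let a subscript $z$ denote conditioning on $z$. Put

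$$\phi(z)=\mathbb E_zf(Y)-\mathbb Ef(Y),\qquad m(z)=\mathbb E_zY,\qquad a=\mathbb E\phi^2.$$

Then $\nabla\phi=s\,\mathrm{Cov}_z(f(Y),Y)$, $\nabla m=s\,\mathrm{Cov}_z(Y,Y)$, and $|m|\le R$.

Let $Q_\lambda$ be the Ornstein–Uhlenbeck semigroup, and set $u=\int_0^\infty\nabla Q_\lambda\phi\,d\lambda$. This vector field is bounded, has bounded derivatives, and satisfies $z\cdot u-\operatorname{div}u=\phi$. If $\phi=\sum_{k\ge1}\phi_k$ is the Hermite expansion, then

$$\mathbb E|u|^2=\sum_k\tfrac1k\mathbb E\phi_k^2\le a,\qquad\mathbb E\|\nabla u\|_{\mathrm{HS}}^2=\sum_k\tfrac{k-1}k\mathbb E\phi_k^2\le a.$$

Gaussian integration by parts gives $\mathbb E[u\cdot\nabla h]=\mathbb E[\phi h]$. We apply this with $h=\phi$ and with $h=u\cdot m$:

$$a=s\,\mathbb E\,\mathrm{Cov}_z(f(Y),u\cdot Y),$$

$$s\,\mathbb E\,\mathrm{Var}_z(u\cdot Y)=\mathbb E[\phi\,u\cdot m]-\mathbb E[u^{\mathsf T}(\nabla u)m]\le2Ra.$$

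By Cauchy–Schwarz, $a^2\le2sRa\,\mathbb E\,\mathrm{Var}_zf(Y)$. Therefore

$$\mathrm{Var}f(Y)=a+\mathbb E\,\mathrm{Var}_zf(Y)\le(1+2sR)\,\mathbb E\,\mathrm{Var}_zf(Y).\qquad∎$$

*Proof of Theorem 3:* Let $\zeta$ be independent of $X_t$, with distribution function $(1+\tanh u)/2$. Its characteristic function is $(\pi\omega/2)/\sinh(\pi\omega/2)$. The standard integral

$$\int_{\mathbb R}\frac{e^{\mathrm i\omega x}\,dx}{\cosh x+\cos a}=\frac{2\pi\sinh a\omega}{\sin a\,\sinh\pi\omega}\qquad(0<a<\pi)$$

shows that $X_t$ has characteristic function $\sinh(\pi\omega/2)/\big(p\sinh(\pi\omega/(2p))\big)$. Hence $\zeta-X_t$ has the law of $\zeta/p$, which means that $\mathbb E\tanh(u+X_t)=\tanh pu$.

Integrating in $u$ and matching the two sides as $u\to\infty$ gives $G_t(v)=p^{-1}\log\sum_ye^{pv(y)}$. Thus $Z[W]^p=\sum_yW(y)^p$. Both claims follow, since $P(y)=\partial V_0/\partial F(y)$. ∎

*Proof of Theorem 4:* Fix a simple dual cycle $\gamma$, and let $g$ reverse the sites inside it. Take $\varphi(y)=W(gy)/W(y)$. Equations 5 and 9 give $\mathbb E[\varphi^p]\le1$. When $\gamma\subseteq\eta(y)$, we have $\varphi(y)=e^{2\beta|\gamma|}$, so

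$$P(\gamma\subseteq\eta(Y))\le e^{-2p\beta|\gamma|}.$$

Equation 8 gives $p\beta\ge1$. Summing over the cycles around $i$,

$$P(Y_i=-1)\le\sum_{j\ge2}\tfrac j3(9e^{-4})^j<0.024.\qquad∎$$

The next lemma transfers estimates from the zero-field model $\mu(y)\propto W(y)$ to the causal one. It is needed for Theorem 5.

*Lemma 1:* Let the evidence be symmetric with exponent $p$, and let $\mathcal G$ be a subgroup of $\{\pm1\}^\Lambda$. If $\mu(E\,|\,O)\le\alpha$ for every orbit $O$ of $\mathcal G$, then

$$P(E)\le|\mathcal G|^{2(1-p)}\alpha^p.$$

*Proof:* Let $\mathcal S$ contain one point from each orbit. For $U\ge0$, put $\overline U=1_{\mathcal S}\sum_gU(g\,\cdot)$. By Equation 9,

$$z_g:=Z[U1_{g\mathcal S}]=Z[U(g\,\cdot)1_{\mathcal S}].$$

Equation 6 and Hölder's inequality place both $Z[U]$ and $Z[\overline U]$ between $\sum_gz_g$ and $A\sum_gz_g$, where $A=|\mathcal G|^{1/p-1}$. The hypothesis says that $\overline{W1_E}\le\alpha\overline W$. Hence

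$$Z[W1_E]\le A\alpha Z[\overline W]\le A^2\alpha Z[W],$$

and Equation 7 finishes the proof. ∎

*Proof of Theorem 5:* We use a block decomposition in the spirit of [24]. Fix $n\ge2$, and call the dual vertices in $(\frac12,\frac12)+n\mathbb Z^2$ *centers*. A center is *bad* if $\eta(Y)$ contains a path from within distance $n$ of it to distance $2n$ from it. Two centers are adjacent if they are within distance $5n$. Let $E_\Gamma$ be the event that $\Gamma$ is a connected component of the bad centers.

*Step 1: Bad components are unlikely.* Let $D$ be the set of dual edges with both ends within distance $5n$ of $\Gamma$, and let $\mathcal G=\{g:\eta(g)\subseteq D\}$. Then $\log_2|\mathcal G|\le2(10n+1)^2|\Gamma|$, and an orbit is specified by $\eta\setminus D$.

Let $\mathcal C$ be the union of the clusters that contain a vertex at distance at least $5n$ from $\Gamma$. It determines the orbit. Under $\mu$, given $\mathcal C$, the remainder $\eta\setminus\mathcal C$ has the loop law with $x=e^{-2\beta}<\sqrt2-1$. It lives on the graph induced by the vertices that are untouched by $\mathcal C$ and at distance less than $5n$ from $\Gamma$.

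On $E_\Gamma$, the set $\mathcal C$ does not come within distance $2n$ of $\Gamma$. Otherwise it would contain a path that starts at distance exactly $5n$ from $\Gamma$ and travels a distance of at least $3n$. The center nearest its start would be bad and at distance $5n$ from $\Gamma$. This is impossible, since $\Gamma$ is a component.

So on $E_\Gamma$, every center of $\Gamma$ is made bad by $\eta\setminus\mathcal C$. Choose at least $|\Gamma|/81$ of these centers at mutual distance at least $5n$. Their boxes of radius $2n$ are disjoint.

By (F2), $\eta\setminus\mathcal C$ can be coupled to lie inside a random-cluster configuration. Given the edges outside any box, that configuration is dominated inside the box by the wired measure. By (F3), each chosen box is therefore crossed with conditional probability at most $a_n=(2n+1)^2e^{-c_xn}$. For large $n$, Lemma 1 gives

$$P(E_\Gamma)\le\Big(2^{4(1-p)(10n+1)^2}a_n^{p/81}\Big)^{|\Gamma|}.$$

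Given $\kappa>0$, we choose $n$ large and then $p_0$ close to one, so that $P(E_\Gamma)\le\kappa^{|\Gamma|}$.

*Step 2: Large clusters rarely affect a label.* The label $Y_i$ is a product of one sign for each cluster, and a cluster can contribute $-1$ only if it surrounds $i$. Let $\tilde Y_i$ be the product over clusters of diameter less than $5n$. It is a function of the labels within a fixed distance of $i$, and is unchanged when all those labels are reversed.

If $Y_i\ne\tilde Y_i$, a cluster of diameter at least $5n$ surrounds $i$. The centers nearest its vertices are all bad and belong to one component $\Gamma$. This component comes within distance $n(|\Gamma|+1)$ of $i$. For small $\kappa$, it follows that

$$P(Y_i\ne\tilde Y_i)\le\sum_{m\ge1}(C\kappa)^m\le\delta/8.\tag{10}$$

Zero evidence has exponent one, so this bound also holds for $\mu$. It then holds for the plus state by taking limits.

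*Step 3: Local limits are Gibbs measures.* Keep $n$ fixed. Consider any sequence of models in which $p\to1$ and the distance from $i$ to the boundary tends to infinity. Let $\nu$ be a subsequential local limit of the laws of $Y$, centered at $i$.

By Equation 7, $P(E)-Z[W1_E]/Z[W]\to0$ uniformly in $E$. Let $E$ fix the labels on a finite set containing a site $j$ and its neighbors, and let $E'$ be the same pattern with $y_j$ reversed. Equation 9 gives

$$Z[W1_{E'}]=e^{-2\beta y_j\sum_{k\sim j}y_k}\,Z[W1_E].$$

So $\nu(E')$ and $\nu(E)$ satisfy the same relation, and $\nu$ is a zero-field Gibbs measure. By (F1) and the symmetry of $\tilde Y_i$, its mean under $\nu$ equals its mean in the plus state.

Thus $\mathbb E\tilde Y_i$ is within $\delta/2$ of that mean once $p_0$ is close enough to one and $r$ is large enough. Applying Equation 10 to both measures completes the proof. ∎

Three lemmas are needed for Theorem 6. Throughout, $B$ is an $\ell\times\ell$ block, $X$ is its Gaussian evidence, $G$ is its one-step function, and $\theta=\varepsilon+1/\beta$. The first lemma is a form of the estimate in [12].

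*Lemma 2:* There are $c,\varepsilon_0>0$ such that the following holds when $\varepsilon\le\varepsilon_0$ and $\ell\le\exp(c\varepsilon^{-4/3})$. For any $v:\{\pm1\}^B\to\mathbb R$, put

$$\Psi(x)=\log\sum_ye^{v(y)+x\cdot y},\qquad S(x)=\max_{\emptyset\ne A\subseteq B}\frac{|\Psi(x^A)-\Psi(x)|}{|\partial A|}.$$

Then $P(S(X)>\beta/100)\le\varepsilon$ and $\ell^2\,\mathbb E(S(X)-\beta/100)_+\le\beta\varepsilon$.

*Proof:* Let $\Delta_A=\Psi(X^A)-\Psi(X)$. Given the evidence outside $A\triangle A'$, the difference $\Delta_A-\Delta_{A'}$ is an odd function of the remaining evidence, with partial derivatives bounded by $2$. Gaussian concentration gives

$$\|\Delta_A-\Delta_{A'}\|_{\psi_2}\le C\beta\varepsilon|A\triangle A'|^{1/2}.$$

With $a=|\partial A|$ and $a'=|\partial A'|$,

$$\frac{\Delta_A}a-\frac{\Delta_{A'}}{a'}=\frac{\Delta_A-\Delta_{A\cap A'}}a-\frac{\Delta_{A'}-\Delta_{A\cap A'}}{a'}+\Big(\frac1a-\frac1{a'}\Big)\Delta_{A\cap A'}.$$

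The sub-Gaussian norm of this expression is at most $C\beta\varepsilon\,|1_A/a-1_{A'}/a'|$. We apply (F5) and (F6) to the vectors $1_A/|\partial A|$ together with $0$, and obtain

$$P\Big(S(X)>C\beta\varepsilon\big((\log2\ell)^{3/4}+u\big)\Big)\le2e^{-u^2}.$$

Choose $c$ and $\varepsilon_0$ so that $C\varepsilon(\log2\ell)^{3/4}\le1/200$. Exceeding $\beta/100$ then corresponds to $u\ge1/(200C\varepsilon)$. Since $\log\ell=o(\varepsilon^{-2})$, both claims follow for small $\varepsilon$, the second by integrating the tail. ∎

*Lemma 3:* Suppose a labeling of $B$ has $L$ disagreeing internal edges. Let $A$ be its minority set, with ties broken arbitrarily. Then $|A|\le\ell L$, at most $8L$ edges join $A$ to sites outside $B$, and $|\partial A|\le9L$. If two blocks share a side and have opposite majorities, their union contains at least $\ell/2$ disagreeing edges.

*Proof:* The claims about one block are immediate if $L\ge\ell/2$. Otherwise, at most $L<\ell/2$ rows and columns are nonconstant. Constant rows meet constant columns, so all of them carry the majority label. Every site of $A$ then lies in a nonconstant row and a nonconstant column, which gives the bounds.

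For two blocks, we may assume that each has $L<\ell/2$. Then each of the $\ell$ lines running through both blocks contains a disagreement. ∎

Consider the dual edges that cross disagreeing internal edges of $B$. A component of this set is **anchored** if it reaches the perimeter of $B$, and **floating** otherwise. Let $L_B$ and $L_B^\circ$ be the total anchored and floating lengths.

The floating components form the interface of a labeling $\rho$ that equals $+1$ on the outermost sites of $B$. The **skeleton** of $y$ on $B$ is $\hat y=\rho y$. It agrees with $y$ on those outermost sites and has exactly $L_B$ disagreeing internal edges. Define

$$f(y_B)=-\tfrac\beta4L_B-2\beta L_B^\circ,\qquad f^+(y_B)=-2\beta\,\big|\partial\{i\in B:y_i=-1\}\big|.$$

*Lemma 4:* Under the conditions of Lemma 2, if $\beta\ge28$, then $G(f)-G(f^+)\le37\theta\beta\ell$.

*Proof:* Take $v=f^+$ in Lemma 2, so that $G(f^+)=\mathbb E\Psi(X)$. Summing first over $\rho$,

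$$\sum_ye^{f(y)+X\cdot y}\le\sum_{\hat y}e^{-\beta L_B/4+\Psi(\hat yX)}.$$

We have $\hat yX=(\pm X)^A$, where $A$ is the minority set of $\hat y$. Put $S^*=\max\{S(X),S(-X)\}$. By Lemma 3 and $L_B\le2\ell^2$,

$$\Psi(\hat yX)\le\max_\pm\Psi(\pm X)+0.09\beta L_B+18\ell^2(S^*-\beta/100)_+.$$

The Gaussian Poincaré inequality bounds the standard deviation of $\Psi(X)$ by $\beta\varepsilon\ell$. So the first term on the right has mean at most $G(f^+)+\beta\varepsilon\ell$. The last has mean at most $36\beta\varepsilon$, by Lemma 2.

A skeleton is determined by a sign and its anchored components. Each component contains one of at most $4\ell$ perimeter vertices, and at most $16^j$ connected sets of $j$ edges contain a given vertex. Hence

$$\sum_{\hat y}e^{-\beta L_B/8}\le2\Big(\sum_{j\ge0}(16e^{-\beta/8})^j\Big)^{4\ell}\le e^{4\ell}.$$

Altogether, $G(f)-G(f^+)\le\beta\varepsilon\ell+36\beta\varepsilon+4\ell\le37\theta\beta\ell$. ∎

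*Proof of Theorem 6, part 1:* Extend the tiling to the whole plane. Let $\hat Y$ be the blockwise skeleton of $Y$, and let $\tau_B$ be its majority label on $B$. We show that $Y$ is close to $\hat Y$, that $\hat Y$ is close to $\tau$, and that $\tau$ is mostly $+1$.

*Step 1: $Y$ is close to $\hat Y$.* Let $i$ lie in the block labeled at step $t$. Condition on the past, and apply Lemma 2 with $v=V_t(Y_{1:t-1},\cdot)$.

If $Y_i\ne\hat Y_i$, a floating simple cycle $\gamma$ surrounds $i$. Its interior $A$ has no neighbors outside the block, so reversing $A$ raises $v$ by exactly $2\beta|\gamma|$. Given also the evidence $X$ on the block, the probability that $\gamma$ occurs is thus at most

$$e^{-2\beta|\gamma|+\Psi(X^A)-\Psi(X)}\le e^{-(2\beta-S(X))|\gamma|}.$$

Summing over $\gamma$ gives $P(Y_i\ne\hat Y_i)\le\varepsilon+Ce^{-\beta}$.

*Step 2: $\hat Y$ is close to $\tau$.* For every labeling,

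$$F+\beta\sum_BL_B\le F(+)+\sum_Bf(y_B),\qquad F\ge F(+)+\sum_Bf^+(y_B),$$

where the sums run over the $T$ blocks of $\Lambda$. Apply Equation 5 to $\varphi=\exp(\beta\sum_BL_B)$, followed by Jensen's inequality:

$$\beta\,\mathbb E\sum_BL_B\le T\big(G(f)-G(f^+)\big).$$

By Lemmas 3 and 4, the expected fraction of sites at which $\hat Y$ differs from $\tau$ is at most $37\theta$.

*Step 3: Describing a change of majority.* Let $I_B$ count the disagreeing edges of $\hat Y$ with at least one end in $B$. Call $B$ *heavy* if $I_B\ge\ell/4$. By Lemma 3, every side across which $\tau$ changes belongs to a heavy block.

Fix an integer $K$ with $(33/32)^K>(2K+1)^2$. Measure distances in blocks, and join two heavy blocks if they are within distance $K$. For a component $\Gamma$ of heavy blocks, let $R_k$ be the set of blocks within distance $k$ of $\Gamma$, and put $J_k=\sum_{B\in R_k}I_B$.

We have $J_0\ge\ell|\Gamma|/4$, and no block of $R_K\setminus\Gamma$ is heavy. So $J_K\le(2K+1)^2J_0$, and some $k\in\{0,\dots,K-1\}$ satisfies

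$$J_{k+1}-J_k\le J_k/32.\tag{11}$$

Let $\gamma$ be the set of sides of blocks in $\Gamma$ across which $\tau$ changes. Any edge of the interface of $\tau$ that touches $\gamma$ is a side of a heavy block within distance one of $\Gamma$, so it too lies in $\gamma$. Thus $\gamma$ is an even subgraph. It is therefore the interface of a sign pattern $g$ that is constant on blocks and equals $+1$ outside $\Lambda$.

The pattern $g\tau$ has no sign change within the connected set $R_K$, so it equals a constant $b$ there. If $R_K$ extends outside $\Lambda$, then $b=+1$.

Let $E$ be the event that a specified quadruple $(\Gamma,k,\gamma,b)$ arises in this way. Each $\Gamma$ admits at most $2K\cdot16^{|\Gamma|}$ quadruples.

*Step 4: Forcing $E$ is costly.* Let $R$ consist of the blocks of $R_k$ inside $\Lambda$. Let $F_1(y)$ be the value of $F$ after all labels on $R$ are replaced by $b$.

For $y\in E$, multiply $\hat y$ by $g$ and then set its labels on $R$ to $b$. Edges with no end in $R_k$ keep their status. At least $J_k/2$ of the other edges disagreed before. Afterwards, such an edge disagrees only if it ends in the minority set of a block of $R_{k+1}\setminus R_k$. By Lemma 3 and Equation 11, there are at most $J_k/4$ of these. The reward of the skeleton therefore rises by at least

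$$\frac{\beta J_k}2\ge\frac{\beta\ell|\Gamma|}{16}+\frac\beta4\sum_{B\in R}L_B.$$

Since $F(y)=F(\hat y)-2\beta\sum_BL_B^\circ$, we obtain

$$F(y)\le F_1(gy)+\sum_{B\in R}f(y_B)-\frac{\beta\ell|\Gamma|}{16}\qquad(y\in E).\tag{12}$$

In the other direction, $1\{y_i\ne y_j\}\le1\{y_i\ne b\}+1\{y_j\ne b\}$. Applying this to the edges that leave a block of $R$ gives

$$F(y)\ge F_1(y)+\sum_{B\in R}f^+(by_B)\qquad(\text{all }y).\tag{13}$$

The function $F_1$ does not depend on the labels in $R$, and $G(v+a)=G(v)+a$ for constants $a$. Hence Equation 3, applied to either right-hand side, splits into one term for each block of $R$ and the recursion for $F_1$ on the remaining steps. By symmetry of the evidence, $g$ and $b$ can be dropped from $F_1(gy)$ and $f^+(by_B)$ without changing these terms. The $F_1$ terms cancel, and Lemma 4 gives, for small $\theta$,

$$\log\frac{Z[W1_E]}{Z[W]}\le-\frac{\beta\ell|\Gamma|}{16}+37\theta\beta\ell(2K+1)^2|\Gamma|\le-\frac{\beta\ell|\Gamma|}{32}.$$

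Equation 8 gives $p\beta\ell\ge1/(2\theta)$. By Equation 7,

$$P(E)\le e^{-|\Gamma|/(64\theta)}.$$

*Step 5: $\tau$ is mostly $+1$.* If $\tau_B=-1$, a cycle in the interface of $\tau$ surrounds $B$. The heavy blocks along it lie in one component $\Gamma$. The cycle has length at most $4|\Gamma|$, so $\Gamma$ comes within that distance of $B$. Hence

$$P(\tau_B=-1)\le\sum_{m\ge1}2K\big(Ce^{-1/(64\theta)}\big)^m.$$

This bound and those of Steps 1 and 2 tend to zero with $\theta$, uniformly in $\Lambda$, $\ell$, and the order of the scan. ∎

*Proof of Theorem 6, part 2:* Let $B$ be labeled at step $t$, and let $d_i$ count the edges from $i\in B$ to sites outside $B$. Given the past, write

$$V_t=\beta\sum_{ij\subset B}y_iy_j+\Phi(y_B).$$

The recursion is monotone and commutes with adding constants. So reversing $y_i$ changes $\Phi$ by at most $2\beta d_i$, and $\Phi-\beta\sum_id_iy_i$ is nonincreasing.

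The conditional law of $Y_B$ is therefore Equation 2 on $B$, with plus boundary, reweighted by a nonincreasing function. By the FKG inequality, $\mathbb E[Y_i]$ is at most its value in that plus-boundary model.

Let $r=\lceil\exp(C_{\delta/2}\varepsilon^{-4/3})\rceil$. By (F4) and monotonicity in the domain, $\mathbb E[Y_i]\le\delta/2$ at every site farther than $r$ from the complement of $B$. The other sites form a fraction at most $4r/\ell$, which is at most $\delta/2$ when $C$ is large. Thus $M\le\delta$. Comparison with the minus boundary gives $M\ge-\delta$ in the same way. ∎

## References

[1] M. Aizenman, "Translation invariance and instability of phase coexistence in the two dimensional Ising system," *Commun. Math. Phys.*, vol. 73, 1980.

[2] M. Aizenman, M. Harel, and R. Peled, "Exponential decay of correlations in the 2D random field Ising model," *J. Stat. Phys.*, vol. 180, 2020.

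[3] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Commun. Math. Phys.*, vol. 130, 1990.

[4] V. Beffara and H. Duminil-Copin, "The self-dual point of the two-dimensional random-cluster model is critical for $q\ge1$," *Probab. Theory Relat. Fields*, vol. 153, 2012.

[5] J. Bricmont and A. Kupiainen, "Phase transition in the 3d random field Ising model," *Commun. Math. Phys.*, vol. 116, 1988.

[6] N. S. Cardell, "Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity," *Econometric Theory*, vol. 13, 1997.

[7] L. Chizat, A. Delalande, and T. Vaškevičius, "Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings," preprint, 2024.

[8] A. Delalande, "Nearly tight convergence bounds for semi-discrete entropic optimal transport," in *Proc. AISTATS*, 2022.

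[9] J. Ding, Y. Liu, and A. Xia, "Long range order for three-dimensional random field Ising model throughout the entire low temperature regime," *Invent. Math.*, vol. 238, 2024.

[10] J. Ding and M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," *Duke Math. J.*, vol. 172, 2023.

[11] J. Ding and J. Xia, "Exponential decay of correlations in the two-dimensional random field Ising model," *Invent. Math.*, vol. 224, 2021.

[12] J. Ding and Z. Zhuang, "Long range order for random field Ising and Potts models," *Commun. Pure Appl. Math.*, vol. 77, 2024.

[13] H. Duminil-Copin, A. Raoufi, and V. Tassion, "Sharp phase transition for random-cluster and Potts models via decision trees," *Ann. of Math.*, vol. 189, 2019.

[14] D. S. Fisher, J. Fröhlich, and T. Spencer, "The Ising model in a random magnetic field," *J. Stat. Phys.*, vol. 34, 1984.

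[15] D. Gamarnik, D. Goldberg, and T. Weber, "Correlation decay in random decision networks," arXiv:0912.0338, 2009.

[16] G. Grimmett and S. Janson, "Random even graphs," *Electron. J. Combin.*, vol. 16, 2009.

[17] T. Haga, "Nonequilibrium quasi-long-range order of a driven random-field $O(N)$ model," *Phys. Rev. E*, vol. 92, 2015.

[18] Y. Higuchi, "On the absence of non-translation invariant Gibbs states for the two-dimensional Ising model," in *Random Fields (Esztergom, 1979)*. North-Holland, 1981.

[19] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[20] S. Kumar and M. Hebert, "Discriminative random fields," *Int. J. Comput. Vision*, vol. 68, 2006.

[21] J. Lafferty, A. McCallum, and F. Pereira, "Conditional random fields: Probabilistic models for segmenting and labeling sequence data," in *Proc. ICML*, 2001.

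[22] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[23] R. Peierls, "On Ising's model of ferromagnetism," *Proc. Cambridge Philos. Soc.*, vol. 32, 1936.

[24] A. Pisztora, "Surface order large deviations for Ising, Potts and percolation models," *Probab. Theory Relat. Fields*, vol. 104, 1996.

[25] A. Schlaginhaufen and M. Kamgarpour, "Fast rates for inverse reinforcement learning," arXiv:2605.14599, 2026.

[26] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[27] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[28] V. Vovk, "A game of prediction with expert advice," *J. Comput. Syst. Sci.*, vol. 56, 1998.

[29] C. N. Yang, "The spontaneous magnetization of a two-dimensional Ising model," *Phys. Rev.*, vol. 85, 1952.

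[30] B. D. Ziebart, J. A. Bagnell, and A. K. Dey, "The principle of maximum causal entropy for estimating interacting processes," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, pp. 1966–1980, 2013.
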